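\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{The Cost of Certifying Robustness via Spectral Normalization\\ and Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral normalization bounds the Lipschitz constant of a deep neural network by the product of its layer norms, which gives both adversarial generalization bounds and robustness certificates. Spectrally normalized networks were recently shown to be universal approximators. We determine, up to logarithmic factors in the exponent, how much they can cost on a task that a small network solves robustly, and we show that general semidefinite certificates do not lower this cost. On an explicit task in dimension $n$, a ReLU network of polynomial size is $1$-Lipschitz and has margin $\Omega(\sqrt n)$, a constant fraction of the input norm. Certifying radius $r$ on two thirds of the data costs $\exp(\widetilde\Theta(r^2))$. This holds whether the cost is the number of neurons of a spectrally normalized network, its depth at unlimited width, or the order of a semidefinite certificate for an arbitrary classifier. In particular, any constant fraction of the true radius costs $\exp(\Omega(n/\log^2 n))$. The proof rests on a nearly linear, dimension-free bound on the degree at which a slightly smoothed positive semidefinite function stays positive under bounded independence.
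\end{abstract}

\section{Introduction}

A small perturbation of the input can change the prediction of an accurate deep neural network (DNN) \cite{szegedy}. One of the main remedies is to control the network's Lipschitz constant. A $1$-Lipschitz classifier with margin $r$ at a point resists every attack of Euclidean norm below $r$. The Lipschitz constant is hard to compute, so in practice one controls an upper bound. Spectral normalization (SN) uses the product of the spectral norms of the layers \cite{cisse,miyato,tsuzuku}, and sharper methods use semidefinite programming \cite{fazlyab}.

Farnia, Zhang and Tse \cite{farnia} proposed SN as a regularizer for adversarial training. They bounded the adversarial test error by an empirical margin loss plus a term that grows with the product of spectral norms divided by the margin. Such a bound is useful when some network makes both terms small, and the same network is what a robustness certificate requires. Recent universality theorems \cite{goujon,murari} show that SN networks of unrestricted size attain nearly every margin that a Lipschitz function attains. This leaves the question of efficiency. If a small network solves a task robustly, how large must an SN network be to match it? If the answer is ``very large'', does a better certificate help?

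In this work we answer both questions. On an explicit task that a network of polynomial size solves with radius $\Omega(\sqrt n)$, the cost of certified radius $r$ is $\exp(\widetilde\Theta(r^2))$, where the tilde hides powers of $\log n$. Unlimited width, other coordinatewise activations and general semidefinite certificates all leave this exponent unchanged. No complexity assumption is used.

The lower bounds apply to any task in which each class looks uniformly random on every small set of coordinates. We construct a signed coupling under which such a class appears close to uniform noise. Its negative part is so well hidden that a certificate needs exponential size to detect it. Our contributions are:
\begin{enumerate}
\item Proving that bounded independence fools SN networks of any width, with independence nearly linear in the logarithm of the depth (Theorem \ref{thm:net}),
\item Proving the same limit for semidefinite certificates of arbitrary classifiers (Theorem \ref{thm:sdp}),
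\item Determining the trade-off between cost and certified radius on an explicit task, up to logarithmic factors in the exponent (Theorem \ref{thm:task}),
\item Proving the positivity theorem for the truncated noise operator on which these bounds rest (Theorem \ref{thm:pos}).
\end{enumerate}

\section{Preliminaries}

Throughout, $n\ge8$ is the input dimension, logarithms are natural, and $c,C$ denote positive absolute constants. For a function $a$ and inputs $x,x'$ we write $\Delta a=a(x)-a(x')$ and $\Delta x=x-x'$. The positive and negative parts of a number or symmetric matrix $G$ are $G_+,G_-\succeq0$, so that $G=G_+-G_-$.

\subsection{Deep neural networks, Margin loss, Certified accuracy}

A network of depth $d$ is a function
\[
f(x)=W_d\,\sigma_{d-1}\bigl(\cdots\sigma_1(W_1x+b_1)\cdots\bigr)+b_d .
\]
Each $\sigma_i$ acts coordinatewise, and every neuron may have its own $1$-Lipschitz activation. Widths and biases are unrestricted. We put $\Lambda(f)=\prod_i\|W_i\|_2$, where $\|W_i\|_2$ is the spectral norm, and call $f$ an \emph{SN network} if $\|W_i\|_2\le1$ for all $i$. MaxMin activations \cite{anil} are included, since up to rotations they apply the absolute value to one of two coordinates.

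A \emph{task} is the distribution of a pair $(X,Y)\in\cube\times\{\pm1\}$. The margin loss of a real-valued $f$ is $L_\gamma(f)=\Pr(Yf(X)\le\gamma)$. Its \emph{certified accuracy at radius $r$} is $1-L_{r\Lambda(f)}(f)$.

\subsection{Semidefinite certificates}\label{sec:cert}

Let $\mathbb S^s_+$ be the cone of real positive semidefinite (PSD) matrices of order $s$, and let $F:\cube\to\{\pm1\}$ be any classifier. A \emph{semidefinite certificate of order $s$} for $F$ is a map $B:\cube\to\mathbb S_+^s$. It \emph{certifies radius $r$ at $x$} if some $A(x)\in\mathbb S^s_+$ satisfies
\begin{equation}\label{eq:cert}
\|x-x'\|_2^2-r^2=\tr\bigl(A(x)B(x')\bigr)\qquad\text{for all $x'\in\cube$ with }F(x')\ne F(x).
\end{equation}
Its certified accuracy is the probability that $F(X)=Y$ and radius $r$ is certified at $X$. The maps $F,A,B$ need not be efficiently computable, and only attacks inside the cube need to be excluded. Both allowances strengthen a lower bound. The definition covers two families of methods.
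\begin{enumerate}
\item \textbf{Proofs of the Lipschitz inequality.} Suppose that $\|\Delta x\|_2^2-(\Delta f)^2=\tr(A(x)B(x'))$ with PSD factors of order $s$. If $f(x)f(x')\le0$, then
\[
(\Delta f)^2-r^2=(f(x)^2-r^2)+2|f(x)||f(x')|+f(x')^2 .
\]
So the sign of $f$ has a certificate of order $s+3$ that applies wherever $|f(x)|\ge r$. For a ReLU network with $h$ neurons, the SN bound and LipSDP \cite{fazlyab} both express $\|\Delta x\|_2^2-(\Delta f)^2$ as a nonnegative combination of squares $(\Delta u)^2$ and terms $a_+(x)a_-(x')+a_-(x)a_+(x')$, with $a$ a pre-activation. This gives $s=O(n+h)$. A sum-of-squares proof of degree $q$ in the neurons of two copies of the network gives $s=(n+h)^{O(q)}$.

\item \textbf{Verification at each input with a fixed relaxation.} Take a projection of a spectrahedron of order $s$ that contains all points $(x',\|x'\|_2^2,f(x'))$. Given $x$, minimize the linearized squared distance to $x$ over the part of this set with the opposite sign. By the factorization theorem for semidefinite lifts \cite{fiorini,gouveia}, one certificate of order $O(s)$ proves every bound obtained in this way.
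\end{enumerate}

\subsection{Bounded independence, Noise operator}

Let $U$ be uniform on $\cube$. For an integer $k\le n$, a random $X\in\cube$ is \emph{$k$-wise uniform} if any $k$ of its coordinates are jointly uniform. A task is $k$-wise uniform if $Y$ is uniform and $X$ is $k$-wise uniform given either value of $Y$.

A matrix-valued function on the cube has an expansion $P=\sum_S\widehat P(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Set
\[
\|P\|_X^2=\E\|P(X)\|_F^2,\qquad \|P\|_U^2=\E\|P(U)\|_F^2,\qquad \|P\|_\infty=\max_x\|P(x)\|_2 .
\]
For complex $z$ let $T_zP=\sum_Sz^{|S|}\widehat P(S)\chi_S$. The noise operator $H_t=T_{e^{-t}}$ averages $P$ after resampling each coordinate with probability $1-e^{-t}$. Let $\Pi$ delete the terms of degree above $k/2$. If $X$ is $k$-wise uniform, then
\begin{equation}\label{eq:iso}
\|\Pi P\|_X=\|\Pi P\|_U\le\|P\|_U .
\end{equation}

\section{Margin-based limits on certified robustness}

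Our bounds are stated in terms of
\[
K(t,m)=\frac{\log^2(2/t)}{t}\;m\log^2m,\qquad 0<t\le1,\quad m\ge2,
\]
which equals $m/t$ up to logarithmic factors. We begin with the product of spectral norms.

\begin{thm}\label{thm:net}
Let $0<t\le1$ and $k\ge C\,K(t,\log(dn))$. Every real-valued network $f$ of depth $d$, of any width, and every $k$-wise uniform $X$ satisfy
\[
|\E f(X)-\E f(U)|\le\Lambda(f)\sqrt{3tn}.
\]
On every $k$-wise uniform task, and for every $\gamma>0$,
\[
L_0(f)+L_\gamma(f)\ge1-\frac{\Lambda(f)\sqrt{3tn}}{\gamma}.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:net}.\end{proof}

Thus an accurate network certifies almost no point once the radius is well above $\widetilde O(\sqrt{(n/k)\log(dn)})$. One might attribute this to the looseness of the product of norms. The next theorem shows that semidefinite certificates meet the same threshold, with order in place of depth.

\begin{thm}\label{thm:sdp}
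Let $0<t\le1$, $0<r\le2\sqrt n$ and $k\ge C\,K(t,\log(sn))$. On every $k$-wise uniform task, every classifier with a semidefinite certificate of order $s$ has certified accuracy at most $\frac12+3tn/r^2$ at radius $r$.
\end{thm}
\begin{proof}See Appendix \ref{app:sdp}.\end{proof}

Error-correcting codes give tasks that are $\Omega(n)$-wise uniform and still easy to classify robustly. On these tasks both theorems are nearly sharp.

\begin{thm}\label{thm:task}
For infinitely many $n$ there is an explicit task on $\cube$ with the following properties.
\begin{enumerate}
\item[(a)] A ReLU network $f^*$ of size $n^{O(1)}$ is $1$-Lipschitz on $\R^n$ and satisfies $Yf^*(X)>c\sqrt n$ with probability one.
\item[(b)] For $2\le r\le c\sqrt n$, let $s(r)$ be the least cost of certified accuracy $2/3$ at radius $r$. The cost may be the number of neurons of an SN network, the depth of an SN network of unlimited width, or the order of a semidefinite certificate for any classifier. In all three cases
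\[
\frac{c\,r^2}{\log^2r\,\log^2(n/r^2)}-\log n\;\le\;\log s(r)\;\le\;C\,r^2\log n .
\]
The upper bound is attained by an SN network with certified accuracy one.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:task}.\end{proof}

At one end of this range, any fixed fraction of the radius of $f^*$ costs $\exp(\Omega(n/\log^2n))$. At the other end, polynomial cost gives radius only $O(\log^{3/2}n\,\log\log n)$. The theorem also bears on the generalization bounds of \cite{farnia}, which for these inputs contain the factor $n\Lambda(f)^2/\gamma^2$. Every network of polynomial depth with $L_\gamma(f)\le1/3$ makes this factor $\widetilde\Omega(n)$. With the true Lipschitz constant of $f^*$ in place of $\Lambda$, the factor would be $O(1)$.

These results have limits. A logarithmic gap remains in the exponent, and we do not prove a bound of $\exp(\Omega(n))$. The task is algebraic, so the theorem makes no prediction about image data. The bounds concern certified radius, since a rescaled $f^*$ is an SN network with the same robust decision boundary. Finally, we make no claim about randomized smoothing, pointwise bounds on the gradient, or verifiers that build a new relaxation for each input.

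\section{Noise smoothing of positive semidefinite functions}\label{sec:pos}

The operator $H_t$ preserves positivity and $\Pi$ does not. Under the uniform distribution this hardly matters, because $\Pi H_tP$ is close to $H_tP$. A $k$-wise uniform distribution, however, can be supported on an exponentially small set on which the two functions are unrelated. We show that positivity survives there too.

\begin{thm}\label{thm:pos}
There is an absolute constant $C_0\ge10$ such that the following holds. Let $0<t\le1$ and $m\ge2$, and let $X$ be $k$-wise uniform with $k\ge C_0K(t,m)$. For every order $D$ and every $P:\cube\to\mathbb S^D_+$,
\[
\bigl\|(\Pi H_tP)_-\bigr\|_X\le e^{-m}\sqrt{\|P\|_\infty\;\E\tr P(U)} .
\]
\end{thm}
\begin{proof}See Appendix \ref{app:pos}.\end{proof}

The requirement on $k$ involves neither $n$ nor $D$. The proof first writes $H_tP$ as a sum of squares of smooth functions plus a small remainder. Starting from $P^{1/2}$, it averages out coordinates gradually and counts how much Fourier degree they carry. Terms with too high a count are collected, replaced by a fresh square root, and processed again. The mass that needs reprocessing decays exponentially in the time used. A complex-analytic estimate then replaces the smooth squares by products of polynomials, which (\ref{eq:iso}) transfers to $X$.

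To apply the theorem, define for every kernel $S:\cube\times\cube\to\R$
\[
\pE\,S=\E\bigl[(\Pi H_tS(X,\cdot))(X)\bigr].
\]
This is the signed coupling from the introduction. For $k\ge2$ its definition gives
\begin{equation}\label{eq:marg}
\pE\,u(x)=\E u(X),\qquad \pE\,v(x')=\E v(U),\qquad \pE\,\|\Delta x\|_2^2=2n(1-e^{-t})\le2tn .
\end{equation}
It is almost nonnegative on products of PSD factors.

\begin{lemma}\label{lem:coupling}
Under the hypotheses of Theorem \ref{thm:pos}, put $\eta=4\sqrt n\,e^{-m}$. If $A,B:\cube\to\mathbb S_+^D$ and $D\le8^n$, then
\[
\pE\,\tr\bigl(A(x)B(x')\bigr)\ge-\eta\,\|A\|_X\|B\|_U .
\]
\end{lemma}
\begin{proof}
The hypotheses imply $m\le k\le n$. Let $\lambda=\|B\|_\infty\le2^{n/2}\|B\|_U$. For $0\le j<4n$ let $B_j(x')$ be the part of $B(x')$ with eigenvalues in $(\lambda2^{-j-1},\lambda2^{-j}]$. Then $\|B_j\|_\infty\E\tr B_j(U)\le2\|B_j\|_U^2$ and $\sum_j\|B_j\|_U^2\le\|B\|_U^2$. The rest of $B$ has Frobenius norm at most $\sqrt D\lambda2^{-4n}\le e^{-m}\|B\|_U$.

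The quantity $\|G_-\|_F$ is the distance from $G$ to the PSD cone, so it is subadditive. Theorem \ref{thm:pos}, (\ref{eq:iso}) and Cauchy--Schwarz give $\|(\Pi H_tB)_-\|_X\le e^{-m}(\sqrt{8n}+1)\|B\|_U$. Now use $\tr(AG)\ge-\|A\|_F\|G_-\|_F$ for $A\succeq0$.
\end{proof}

\section{Related Works}

The generalization bounds of \cite{farnia} extend the spectrally normalized margin bounds of \cite{bartlett,neyshabur}, and \cite{xiao} extends them to optimal attacks. These works control the estimation error. Our results concern the margin that can be attained in the first place.

Obstructions to exact representation by norm-constrained ReLU networks appear in \cite{huster,anil}, and \cite{zhang} proves approximation and depth lower bounds for the $\ell_\infty$ norm. For the Euclidean norm, universality was proved in \cite{goujon,murari}. Leino \cite{leino} argues that tight certification needs extra capacity and suggests smooth activations as a remedy, and \cite{depth} studies the depth needed to approximate the distance to a given boundary. Theorem \ref{thm:task} allows any boundary, any coordinatewise activation and a large multiplicative loss in radius. The barrier of \cite{salman} concerns layerwise relaxations of a given network, whereas Theorem \ref{thm:sdp} lets the classifier be designed for its certificate. Codes were used in \cite{degwekar} to make robust learning computationally hard under cryptographic assumptions.

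Our method comes from the theory of extended formulations \cite{yannakakis,fiorini,gouveia}. Testing a PSD factorization against a signed functional, after approximating its factors by low-degree squares, is the strategy of Lee, Raghavendra and Steurer \cite{lrs}. Shifted Hamming distances and their monotone analogues occur as slack matrices in \cite{hrubes,goos}. The recent preprint \cite{bounded} derives exponential lower bounds for linear and semidefinite formulations from bounded independence, and it also applies the noise operator to PSD-valued functions. It is the closest work to Theorem \ref{thm:pos}. We do not use its results, and we claim no priority for that combination of tools or for lower bounds on semidefinite formulations as such. The trade-off in Theorem \ref{thm:task} needs vanishing noise, nearly linear dependence on both $1/t$ and $m$, and an estimate that can be summed over an unlimited number of neurons.

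Several steps adapt known devices. Lens-shaped domains for the complex noise operator were used for polynomial approximation in \cite{eskenazis}. Lemma \ref{lem:rescale} is a variant of the rescaling in \cite{briet}. Our upper bound combines a Karchmer--Wigderson search \cite{kw} with the reusable catalyst of Belovs and Yolcu \cite{belovs}.

\appendix
\section{Proofs}

Appendices \ref{app:net}--\ref{app:task} use Theorem \ref{thm:pos} through Lemma \ref{lem:coupling}. Its proof in Appendix \ref{app:pos} is independent of them. Note that its hypotheses imply $tn\ge tk\ge1$.

\subsection{Proof of Theorem \ref{thm:net}}\label{app:net}

Say that a kernel has \emph{weight at most $W$} if it equals $\int u_\omega(x)v_\omega(x')\,d\omega$ over some measure space, where $u,v\ge0$ and
\[
\max_x\int u_\omega(x)^2d\omega\;\cdot\;\max_{x'}\int v_\omega(x')^2d\omega\le W^2 .
\]
This notion is symmetric in $x$ and $x'$. By Lemma \ref{lem:coupling} with $D=1$ and Cauchy--Schwarz, such a kernel $S$ satisfies $\pE S\ge-\eta W$. Two lemmas bound the weight contributed by one layer, whatever its width.

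\begin{lemma}\label{lem:poisson}
Let $\nu$ be a measure, and let $w,p_x,q_{x'}$ be nonnegative functions with $p_x\le w$ and $\int w^2d\nu<\infty$. Suppose that $\int p_x^2d\nu$, $\int q_{x'}^2d\nu$ and $\int wq_{x'}d\nu$ are at most $V$ for all $x,x'$. Then $\int q_{x'}(w-p_x)\,d\nu$ has weight at most $3V$.
\end{lemma}
\begin{proof}
Restrict $\nu$ to $\{w>0\}$, and let $\mathcal Z$ be a Poisson process with intensity $w^2d\nu/V$. Define
\[
u(x)=\exp\Bigl(\frac1V\int wp_x\,d\nu\Bigr)\prod_{\mathcal Z}\Bigl(1-\frac{p_x}{w}\Bigr),\qquad v(x')=V\sum_{\mathcal Z}\frac{q_{x'}}{w}.
\]
Both are nonnegative. The standard formulas for Poisson products and sums give $\E u=1$, $\E u^2=\exp(\int p_x^2d\nu/V)\le e$, and $\E v^2=(\int wq_{x'}d\nu)^2+V\int q_{x'}^2d\nu\le2V^2$. The Mecke formula gives $\E[uv]=\int q_{x'}(w-p_x)\,d\nu$. Finally, $\sqrt{2e}<3$.
\end{proof}

\begin{lemma}\label{lem:layer}
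Let $a:\cube\to\R^h$ satisfy $\|\Delta a\|_2\le\|\Delta x\|_2$, and let $\sigma$ be coordinatewise $1$-Lipschitz. Then $\|\Delta a\|_2^2-\|\Delta\sigma(a)\|_2^2$ is a sum of kernels of total weight at most $500n^2$.
\end{lemma}
\begin{proof}
After translations, $a$ vanishes at some vertex and $\sigma(0)=0$. Then $\|a(x)\|_2^2\le4n$. For neuron $i$ put $\alpha_i(\tau)=\tau+\sigma_i(\tau)$ and $\beta_i(\tau)=\tau-\sigma_i(\tau)$. These functions are nondecreasing and $2$-Lipschitz, and they vanish at zero. Write $a,a'$ for $a_i(x),a_i(x')$ and drop the index. The neuron contributes
\[
\Delta\alpha\,\Delta\beta=\Delta\alpha_+\Delta\beta_++\Delta\alpha_-\Delta\beta_--\Delta\alpha_+\Delta\beta_--\Delta\alpha_-\Delta\beta_+ .
\]
Since $\alpha_+\beta_-=0$, the third term equals $\alpha_+(a)\beta_-(a')+\beta_-(a)\alpha_+(a')$, and the fourth is similar. Summed over the neurons, these give four kernels of weight at most $16n$ each.

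By the product rule, the first term is the sum of
\[
J=\int_0^{a'_+}\bigl(\beta(\tau)-\beta(a_+)\bigr)_+\,\alpha'(\tau)\,d\tau
\]
and the three integrals obtained by exchanging $\alpha$ with $\beta$, $a$ with $a'$, or both. The second term has the same form after replacing $a$ by $-a$ and $\sigma(\tau)$ by $-\sigma(-\tau)$. It remains to bound the weight of $\sum_iJ_i$.

Let $M_i=\max_x|a_i(x)|$. Give the pairs $(i,\tau)$ with $0<\tau\le M_i$ the measure $d\nu=d\tau/\tau$, and set
\[
w=\beta(\tau),\qquad p_x=\min\{\beta(\tau),\beta(a_+)\},\qquad q_{x'}=\tau\alpha'(\tau)\,\mathbf 1\{\tau<a'\}.
\]
Then $\sum_iJ_i=\int q_{x'}(w-p_x)\,d\nu$, and $\int w^2d\nu$ is finite. Both $\int q_{x'}^2d\nu$ and $\int wq_{x'}d\nu$ are at most $2\|a(x')\|_2^2\le8n$. Using $p_x\le2\min\{\tau,|a|\}$ and $1+\log u\le n+e^{-n}u$, we also get
\[
\int p_x^2\,d\nu\le2\sum_ia_i(x)^2\Bigl(1+\log\frac{M_i^2}{a_i(x)^2}\Bigr)\le8n^2+2e^{-n}\sum_iM_i^2\le16n^2 ,
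\]
because $\sum_iM_i^2\le\sum_x\|a(x)\|_2^2\le4n2^n$. Lemma \ref{lem:poisson} gives weight at most $48n^2$. The total is at most $64n+8\cdot48n^2\le500n^2$.
\end{proof}

To prove the theorem, assume $\Lambda(f)>0$, as otherwise $f$ is constant. Rescaling the layers and activations writes $f/\Lambda(f)$ as an SN network, so assume that $f$ is one. The kernel $\|\Delta x\|_2^2-(\Delta f)^2$ telescopes into $2d-1$ differences, one for each affine map or activation. Each has the form in Lemma \ref{lem:layer}. For an affine map this follows from the singular value decomposition, with multiplication by the singular values as the activation.

Take $m=20\log(dn)$. For $C$ large enough, the hypotheses of Theorem \ref{thm:pos} hold. By (\ref{eq:marg}),
\begin{equation}\label{eq:upper}
\pE(\Delta f)^2\le2tn+1000\,dn^2\eta\le2tn+1\le3tn .
\end{equation}
Put $f_1=f-\E f(X)$ and $f_2=f-\E f(U)$. By (\ref{eq:marg}), (\ref{eq:iso}) and Cauchy--Schwarz,
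\[
\pE(\Delta f)^2-\bigl(\E f(X)-\E f(U)\bigr)^2=\|f_1\|_X^2+\|f_2\|_U^2-2\,\E\bigl[f_1(X)\,(\Pi H_tf_2)(X)\bigr]\ge0 .
\]
This proves the first claim.

For the second, let $\phi$ be $f$ clipped to $[-\gamma,\gamma]$. It has depth $d+1$ and the same product of norms, and (\ref{eq:upper}) still holds with $d+1$ in place of $d$. Applying the first claim to both classes gives $\E[Y\phi(X)]\le\Lambda(f)\sqrt{3tn}$. On the other hand, $\E[Y\phi(X)]\ge\gamma(1-L_\gamma(f))-\gamma L_0(f)$. \qed

\subsection{Proof of Theorem \ref{thm:sdp}}\label{app:sdp}

\begin{lemma}\label{lem:rescale}
If $S(x,x')=\tr(A(x)B(x'))\le M$ with PSD factors of order $D$, then $S$ has PSD factors of order at most $D$ with $\|A(x)\|_F\le M$ and $\|B(x')\|_F\le D$.
\end{lemma}
\begin{proof}
Assume $S\neq0$ and compress all matrices to the range of $\sum_{x'}B(x')$. Let $\bar B$ maximize the determinant on the convex hull of the $B(x')$. Replace $B$ by $\bar B^{-1/2}B\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$. First-order optimality gives $\tr B(x')\le D$. The identity is now an average of the $B(x')$, so $\tr A(x)\le M$. The trace of a PSD matrix bounds its Frobenius norm.
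\end{proof}

Fix a label $y$, and define $\pE$ from the law of $X$ given $Y=y$, with $m=20\log(sn)$. Let $\cA_y$ be the set of points with $F(x)=y$ at which radius $r$ is certified, and let $\cB_y=F^{-1}(-y)$. Write $u=\mathbf 1_{\cA_y}(x)$ and $v=\mathbf 1_{\cB_y}(x')$. Then
\[
\|\Delta x\|_2^2-r^2(u+v-1)=uv\bigl(\|\Delta x\|_2^2-r^2\bigr)+r^2(1-u)(1-v)+\bigl((1-u)+u(1-v)\bigr)\|\Delta x\|_2^2 .
\]
The first term on the right has PSD factors of order $s$ by (\ref{eq:cert}). Also $\|\Delta x\|_2^2=4\sum_{i}\sum_{b=\pm1}\mathbf 1\{x_i=b\}\mathbf 1\{x_i'=-b\}$. The whole kernel therefore has PSD factors of order $D=s+4n+1\le e^m\le8^n$, and it is at most $8n$. Lemmas \ref{lem:coupling} and \ref{lem:rescale} and (\ref{eq:marg}) give
\[
r^2\bigl(\Pr(X\in\cA_y\mid Y=y)+\Pr(U\in\cB_y)-1\bigr)\le2tn+8nD\eta\le3tn .
\]
Average over $y$. Since $\cB_1$ and $\cB_{-1}$ partition the cube, the certified accuracy is at most $\frac12+3tn/r^2$. \qed

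\subsection{Proof of Theorem \ref{thm:task}}\label{app:task}

We use one result from coding theory, due to Guruswami and presented in \cite{shpilka}. It is obtained by writing algebraic-geometry codes in binary. There is $c_0>0$ such that, for infinitely many $n$ and with $k=\lfloor c_0n\rfloor$, an explicit binary linear code of length $n+1$ has dual distance at least $k+2$ and a polynomial-time decoder correcting $k$ errors. In particular its distance exceeds $2k$.

Let $(Y,X)$ be a uniform codeword in $\pm1$ notation, with $Y$ its first bit. Any $k+1$ bits of the codeword are jointly uniform, so the task is $k$-wise uniform. Let $\cX_y$ be the support of class $y$, and let $\cX=\cX_1\cup\cX_{-1}$. Distinct points of $\cX$ differ in at least $2k$ coordinates. We take $n$ large and $c\le1/2$ small.

\paragraph{The robust network.}
Let $\dist_1$ denote $\ell_1$ distance, and define
\[
\phi_y(x)=\bigl(k/2-\dist_1(x,\cX_y)\bigr)_+,\qquad f^*=(\phi_1-\phi_{-1})/\sqrt n .
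\]
The functions $\phi_y/\sqrt n$ are $1$-Lipschitz and have disjoint closed supports, so $f^*$ is $1$-Lipschitz. Its margin on $\cX$ is $k/(2\sqrt n)$.

To compute $\phi_y$, take a Boolean circuit of polynomial size that always outputs a point of $\cX_y$, and that outputs the nearest one whenever it is within Hamming distance $k$. Replace AND, OR and NOT by minimum, maximum and negation. This gives a ReLU network $\mathrm{Dec}$ that is $1$-Lipschitz for the $\ell_\infty$ norm. Comparison with the nearest vertex shows that $\dist_1(\mathrm{Dec}(v),\cX_y)\le n\sum_i(1-|v_i|)$ for $v\in[-1,1]^n$.

Split $[-1/2,1/2]$ into $n+1$ equal intervals. Let $v^j(x)$ apply to each coordinate the ramp that rises from $-1$ to $1$ across the $j$th interval. Then
\[
g_j(x):=\|x-\mathrm{Dec}(v^j(x))\|_1+n\sum_i\bigl(1-|v_i^j(x)|\bigr)\ge\dist_1(x,\cX_y).
\]
For some $j$, no coordinate of $x$ is interior to the $j$th interval, so $v^j(x)$ is a vertex. If $\dist_1(x,\cX_y)\le k/2$, this vertex differs from the nearest point of $\cX_y$ in at most $k$ coordinates, and equality holds for this $j$. Hence $\phi_y=(k/2-\min_jg_j)_+$, which is a ReLU network of polynomial size. This proves (a).

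\paragraph{The lower bound.}
A network has at least as many neurons as layers, so it suffices to treat depth and order. Put $t=r^2/(30n)$ and $m=\log(s(r)n)$. Certified accuracy $2/3$ contradicts the conclusion of Theorem \ref{thm:net}, since $\sqrt{3tn}/r<1/3$, and that of Theorem \ref{thm:sdp}, since $3tn/r^2<1/6$. Therefore $k<C\,K(t,m)$. As $n/r^2\ge4$, this gives
\[
m\log^2m\ge c'\,r^2/\log^2(n/r^2)
\]
for an absolute $c'>0$. Either $m\ge r^2$ or $\log m\le2\log r$, and the stated bound follows in both cases.

\paragraph{The upper bound.}
Let $p=\lfloor2r^2\rfloor+1\le k$, and define $G=\sqrt p\,y$ on $\cX_y$. For any set $I$ of fewer than $p$ coordinates, the coordinates outside $I$ determine the label. By linearity, the label then equals a parity $\chi_{S(I)}$ on $\cX$, with $S(I)\cap I=\emptyset$.

Given $x,x'\in\cX$, reveal their labels and set $I=\emptyset$. If the labels differ, repeat the following step $p$ times. Find a coordinate in $S(I)$ on which $x$ and $x'$ differ by binary search, revealing at each stage the parity of one half for both points, and add it to $I$. There are $n^{O(p)}$ transcripts. The pairs with a given transcript form a product set whose two sides are conjunctions of $O(p\log n)$ parities. On this set,
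\[
\|\Delta x\|_2^2-(\Delta G)^2=4\sum_{i\notin I}\sum_{b=\pm1}\mathbf 1\{x_i=b\}\mathbf 1\{x_i'=-b\}.
\]
Hence on $\cX\times\cX$ the left side equals $4\sum_ju_j(x)v_j(x')$, with $n^{O(p)}$ terms. Here $u_j,v_j$ are indicators of conjunctions of parities and $u_jv_j=0$. Put $\ell_j=(u_j-v_j)/\sqrt2$. Symmetrizing in $x$ and $x'$ gives
\begin{equation}\label{eq:catalyst}
\|\Delta x\|_2^2-(\Delta G)^2=\|\Delta\ell\|_2^2-\bigl\|\Delta|\ell|\bigr\|_2^2 ,
\end{equation}
where $|\ell|$ is taken coordinatewise.

Parities and conjunctions are piecewise linear functions of sums of their arguments. So $\ell$ is computed on $\cX$ by two hidden layers of absolute value and identity units, with size and product of norms $n^{O(p)}$. Let $M=n^{O(p)}$ be an integer at least the square of this product, and define
\[
z_j(x)=\frac1{\sqrt{2M}}\bigl(\sqrt{M-j}\;x,\ \sqrt j\;G(x),\ \ell(x)\bigr),\qquad 0\le j\le M .
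\]
An SN network computes $z_0$ by mapping $x$ to $(x,x)/\sqrt2$ and running the rescaled network for $\ell$ on the second copy. Now apply the absolute value to the last block of $z_j$. By (\ref{eq:catalyst}), the result has the same pairwise distances on $\cX$ as $z_{j+1}$, so an affine isometry maps it to $z_{j+1}$. After $M$ such layers we read off $G/\sqrt2$.

This SN network has $n^{O(r^2)}$ neurons and margin $\sqrt{p/2}>r$. Since $(a-a')^2-(|a|-|a'|)^2=4(a_+a'_-+a_-a'_+)$, the argument of Section \ref{sec:cert} also gives it a certificate of order $n^{O(r^2)}$. \qed

\subsection{Proof of Theorem \ref{thm:pos}}\label{app:pos}

For a rectangular matrix-valued function $\Phi$ write $[\Phi]=\Phi^\top\Phi$. The first lemma decomposes $H_tP$ into a smooth square and a small remainder.

\begin{lemma}\label{lem:decomp}
Let $0<t\le1$ and $N=2^J$ with $J\ge1$. Put $b=4J^2N$ and $\rho=\sqrt{2/(1+e^{t/2})}$. Let $P$ be PSD-valued with $\|P\|_\infty\le1$ and $\E\tr P(U)=\mu$. Then $H_tP=[T_\rho\Phi]+Z$, where $Z$ is PSD-valued and
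\[
\|Z\|_\infty\le e^{-N},\qquad\|\Phi\|_\infty^2\le2^{b+1},\qquad\|\Phi\|_U^2\le2^bN\mu .
\]
\end{lemma}
\begin{proof}
Let $E_R$ average over the coordinates in $R$. For $S\subseteq R$ put $\psi_{R,S}=E_R(\psi\chi_S)$, a function of the coordinates outside $R$. Parseval's identity reads
\begin{equation}\label{eq:parseval}
E_R[\psi]=\sum_{S\subseteq R}[\psi_{R,S}].
\end{equation}
Also, $H_\tau$ is the expectation of $E_R$ when $R$ contains each coordinate independently with probability $1-e^{-\tau}$.

\emph{Step 1: smooth squares.} Say that $G$ is \emph{smooth with majorant $M$} if $G=[T_\rho\Phi]$ for some $\Phi$ with $[\Phi]\preceq M$ pointwise. Stacking the matrices $\Phi$ shows that a sum of smooth functions is smooth, with the sum of the majorants. Moreover $H_\tau G$ is smooth with majorant $H_\tau M$. This follows from (\ref{eq:parseval}) and $(T_\rho\Phi)_{R,S}=\rho^{|S|}T_\rho(\Phi_{R,S})$.

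\emph{Step 2: one round.} In this step $P$ is any PSD-valued function and $\psi=P^{1/2}$. For $0\le j\le J$ put
\[
t_j=\frac{2^jt}{2N},\qquad b_j=4j^22^j,
\]
so that $t_J=t/2$ and $b_J=b$. Give the coordinates independent exponential clocks of rate one, and let $R_j$ be the set of those that ring by time $t_j$. Say that $S$ \emph{passes test $i$} if $|S\cap R_i|\le b_i$. With expectations over the clocks, define
\begin{align*}
G_j&=\E\sum_{S\subseteq R_j}\mathbf 1\{S\text{ passes tests }0,\dots,j\}\,[\psi_{R_j,S}],\\
P_j&=\E\sum_{S\subseteq R_j}\mathbf 1\{S\text{ passes tests }0,\dots,j-1\text{ and fails test }j\}\,[\psi_{R_j,S}].
\end{align*}
By (\ref{eq:parseval}), $G_0+P_0=H_{t_0}P$. For $j\ge1$ and $S'\subseteq R_{j-1}$, the terms with $S\cap R_{j-1}=S'$ satisfy $\sum_S[\psi_{R_j,S}]=E_{R_j\setminus R_{j-1}}[\psi_{R_{j-1},S'}]$. The clocks are memoryless, so $G_j+P_j=H_{t_j-t_{j-1}}G_{j-1}$. Therefore
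\begin{equation}\label{eq:round}
H_{t/2}P=G_J+\sum_{j=0}^JH_{t/2-t_j}P_j .
\end{equation}

We bound the rejected parts $P_j$. Only nonempty sets fail test $0$, and for these $\psi_{R,S}$ is unchanged when $\frac12\|\psi\|_\infty I$ is subtracted from $\psi$. Since $\psi$ is PSD, the result has norm at most $\frac12\|\psi\|_\infty$. So (\ref{eq:parseval}) gives $\|P_0\|_\infty\le\frac14\|P\|_\infty$.

For $j\ge1$, condition on $R_j$. Its elements belong to $R_{j-1}$ independently, with probability $1/(1+e^{-t_{j-1}})\ge1/2$. We have $b_j/2-b_{j-1}\ge j2^{j+1}$. By Hoeffding's inequality, a set $S\subseteq R_j$ with $|S|>b_j$ passes test $j-1$ with conditional probability at most
\[
\Pr\bigl(\mathrm{Bin}(b_j,\tfrac12)\le b_{j-1}\bigr)\le\exp\bigl(-2(j2^{j+1})^2/b_j\bigr)=e^{-2^{j+1}} .
\]
Thus $P_j\preceq e^{-2^{j+1}}H_{t_j}P$. Since $e/4+\sum_{j\ge1}e^{-2^j}<1$, we obtain
\begin{equation}\label{eq:contract}
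\sum_je^{2^j}\|P_j\|_\infty\le\|P\|_\infty,\qquad\sum_j\|P_j\|_\infty\le\tfrac12\|P\|_\infty,\qquad\sum_j\E\tr P_j(U)\le\E\tr P(U).
\end{equation}
The last inequality follows by averaging the trace of (\ref{eq:round}).

Next we show that the accepted part $G_J$ is smooth. Put $q=e^{-t/2}$. We claim that
\begin{equation}\label{eq:identity}
\E\sum_{S\subseteq R_J}2^{-|S|}\,[T_{1/\rho}\psi_{R_J,S}]=T_{q/\rho}P .
\end{equation}
Expand the left side in the terms $\widehat\psi(A)^\top\widehat\psi(A')\chi_A\chi_{A'}$. A term survives only when $A\cap R_J=A'\cap R_J=S$, and its coefficient factors over the coordinates. A coordinate in neither set contributes $1$. A coordinate in exactly one contributes $q/\rho$. A coordinate in both contributes $q/\rho^2+(1-q)/2=1$. This proves (\ref{eq:identity}). Every set appearing in $G_J$ has $|S|\le b$, so $G_J$ is smooth with majorant $2^bT_{q/\rho}P$. Here $(q/\rho)^2=q(1+q)/2\le1$, so $T_{q/\rho}$ is an averaging operator.

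\emph{Step 3: iteration.} For a word $w=(j_1,\dots,j_g)$ over $\{0,\dots,J\}$, put $|w|=\sum_i2^{j_i}$. Let $P_\emptyset=P$, and let $P_{wj}$ be the $j$th rejected part of $P_w$. Start from $H_tP$, and expand the term $H_{t-|w|t_0}P_w$ by (\ref{eq:round}) whenever $|w|<N$. This is possible because then $t-|w|t_0>t/2$.

The process stops within $N$ generations. Let $Z$ be the sum of the remaining terms, all of which have $|w|\ge N$. The first inequality in (\ref{eq:contract}) gives $\|Z\|_\infty\le e^{-N}$. By Step 1, $H_tP-Z$ is smooth, with a majorant equal to $2^b$ times a sum of averages of the expanded functions $P_w$. By the other two inequalities in (\ref{eq:contract}), these functions satisfy $\sum_w\|P_w\|_\infty\le2$ and $\sum_w\E\tr P_w(U)\le N\mu$.
\end{proof}

Squaring a truncation of $T_\rho\Phi$ would give a small error only in $L^1$, whereas (\ref{eq:iso}) transfers $L^2$ norms. The next two lemmas get an $L^2$ estimate by approximating the two factors differently.

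\begin{lemma}\label{lem:bilinear}
Let $|z|<1$ and $\kappa=|1-z^2|^2/(1-|z|^2)$. If $g$ has degree at most $k_1$, then
\[
\|g^\top T_z\Phi\|_U\le e^{\kappa k_1/2}\|g\|_U\|\Phi\|_\infty .
\]
\end{lemma}
\begin{proof}
By the binomial theorem, for any sets $A$ and $R$,
\[
z^{|A\triangle R|}=\sum_{S\subseteq A\cap R}(1-z^2)^{|S|}z^{|R\setminus S|}z^{|A\setminus S|}.
\]
With $g_S=\sum_{A\supseteq S}z^{|A\setminus S|}\widehat g(A)\chi_A$, it follows that
\[
\widehat{g^\top T_z\Phi}(R)=\sum_{S\subseteq R}(1-z^2)^{|S|}z^{|R\setminus S|}\;\widehat{g_S^\top\Phi}(R).
\]
Apply Cauchy--Schwarz with the weights $(1-|z|^2)^{|S|}|z|^{2|R\setminus S|}$, which sum to one, and then sum over $R$:
\[
\|g^\top T_z\Phi\|_U^2\le\sum_S\kappa^{|S|}\|g_S^\top\Phi\|_U^2\le\|\Phi\|_\infty^2\sum_A(\kappa+|z|^2)^{|A|}\|\widehat g(A)\|_F^2 .
\]
Finally, $\kappa+|z|^2\le e^\kappa$.
\end{proof}

\begin{lemma}\label{lem:product}
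Let $0<\epsilon\le1/2$, $\rho=1-\epsilon$ and $\lambda=1+\log(2/\epsilon)$. Let $k_1\ge1/\epsilon$ be an integer, and put $k_2=\lceil12\lambda^2k_1\rceil$ and $\xi=e^{-\epsilon k_1}$. For every real matrix-valued $\Psi=T_\rho\Phi$ there are real $g,g'$ of degrees at most $k_1,k_2$ such that
\[
\|\Psi-g\|_U\le\xi\|\Phi\|_U,\qquad\|\Psi-g'\|_U\le\xi\|\Phi\|_U,\qquad\|[\Psi]-g^\top g'\|_U\le2\xi\|\Phi\|_U\|\Phi\|_\infty .
\]
\end{lemma}
\begin{proof}
For $|\zeta|<1$ define
\[
w(\zeta)=\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^{1-1/\lambda},\qquad z(\zeta)=\frac{1-w(\zeta)}{1+w(\zeta)} .
\]
Then $z$ is holomorphic, $|z|<1$ and $z(0)=0$. Also $\operatorname{Re}w\ge|w|\sin(\pi/2\lambda)\ge|w|/\lambda$. Since $|1-z^2|/(1-|z|^2)=|w|/\operatorname{Re}w$, the constant in Lemma \ref{lem:bilinear} satisfies
\[
\kappa\le\lambda^2(1-|z|^2)\le\lambda^2\operatorname{Re}(1-z^2).
\]
Put $a=\lambda^2k_1/2$ and expand
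\[
e^{-a(1-z(\zeta)^2)}\,T_{z(\zeta)}=\sum_{j\ge0}\zeta^jQ_j .
\]
Each $Q_j$ is a real Fourier multiplier. It vanishes on degrees above $j$ because $z(0)=0$. Lemma \ref{lem:bilinear} and Cauchy's estimate give $\|g^\top Q_j\Phi\|_U\le\|g\|_U\|\Phi\|_\infty$ for every $\Phi$ and every $g$ of degree at most $k_1$.

Let $\zeta_0\in(0,1)$ solve $z(\zeta_0)=\rho$. Then $w(\zeta_0)\ge\epsilon/2$, so
\[
1-\zeta_0\ge(\epsilon/2)^{\lambda/(\lambda-1)}=\frac{\epsilon}{2e}\ge\frac\epsilon6 .
\]
Set $Q=e^{a(1-\rho^2)}\sum_{j\le k_2}\zeta_0^jQ_j$. The omitted terms have total coefficient at most
\[
\frac6\epsilon\exp\Bigl(\epsilon\lambda^2k_1-\frac{\epsilon k_2}6\Bigr)\le3e^{\lambda-1}e^{-\epsilon\lambda^2k_1}\le\xi,
\]
where we used $\epsilon k_1\ge1$ and $\lambda>2$. Hence
\begin{equation}\label{eq:weighted}
\|g^\top(T_\rho-Q)\Phi\|_U\le\xi\|g\|_U\|\Phi\|_\infty .
\end{equation}
The case $g=1$, $\Phi=\chi_S$ shows that the multiplier $T_\rho-Q$ has operator norm at most $\xi$ for $\|\cdot\|_U$.

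Now let $g$ be the part of $\Psi$ of degree at most $k_1$, and let $g'=Q\Phi$. The first two estimates follow. For the third, write $[\Psi]-g^\top g'=(\Psi-g)^\top\Psi+g^\top(\Psi-g')$. Use $\|\Psi\|_\infty\le\|\Phi\|_\infty$ on the first term, and (\ref{eq:weighted}) with $\|g\|_U\le\|\Phi\|_U$ on the second.
\end{proof}

We can now prove the theorem. Normalize $\|P\|_\infty=1$, and put $\mu=\E\tr P(U)$ and $G=\Pi H_tP$. Let $N$ be the power of two in $[4m,8m)$, and apply Lemma \ref{lem:decomp}. We have $e^{-t/4}\le\rho\le e^{-t/8}$, so $\epsilon=1-\rho\in[t/9,t/4]$. In Lemma \ref{lem:product} take $k_1=\lceil2b/\epsilon\rceil$. Then $\xi2^b\le e^{-b}\le e^{-4N}$. For $C_0$ large enough, $2(k_1+k_2)\le C_0K(t,m)\le k$, so $\Pi$ fixes every polynomial and product supplied by that lemma.

Write $G_-=G_1+G_2$, where $G_1$ carries the eigenvalues of $G_-$ that are at most $e^N$ and $G_2$ carries the others. We repeatedly use that $x^2\le\alpha x+\beta$ implies $x\le\alpha+\sqrt\beta$ for $\alpha,\beta\ge0$.

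\emph{Moderate negative eigenvalues.} Apply Lemma \ref{lem:product} to $\Psi=T_\rho\Phi$. The symmetric part of $g^\top g'$ is $[(g+g')/2]-[(g-g')/2]$. Let $E_1$ be $G$ minus this symmetric part, and let $E_2=[(g-g')/2]$. Then $G\succeq E_1-E_2$. Since $Z\preceq H_tP$, we have $\|Z\|_U^2\le\|Z\|_\infty\E\tr Z(U)\le e^{-N}\mu$. By (\ref{eq:iso}),
\[
\|E_1\|_X\le\bigl(e^{-N/2}+2\xi2^b\sqrt{2N}\bigr)\sqrt\mu\le2e^{-N/2}\sqrt\mu,\qquad\E\tr E_2(X)\le\xi^22^bN\mu\le e^{-2N}\mu .
\]
Pointwise, $\|G_1\|_F^2=-\tr(G_1G)\le\|G_1\|_F\|E_1\|_F+e^N\tr E_2$. Taking expectations over $X$ gives $\|G_1\|_X\le3e^{-N/2}\sqrt\mu$.

\emph{Large negative eigenvalues.} Apply Lemma \ref{lem:product} again, now to $H_tP=T_\rho(T_{e^{-t}/\rho}P)$, and call the resulting polynomials $h,h'$. Put $D_1=h^\top-G$ and $D_2=h'-G$. Since $\|P\|_\infty=1$ and $\|P\|_U^2\le\mu$, the lemma and (\ref{eq:iso}) give
\[
\|D_1\|_X,\ \|D_2\|_X\le\xi\sqrt\mu,\qquad\|h^\top h'\|_X\le3\sqrt\mu .
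\]
Let $V$ be the orthogonal projection onto the range of $G_2$. Then $GV=-G_2$ and $\|V\|_F\le e^{-N}\|G_2\|_F$. Multiply the identity $G^2=h^\top h'-D_1G-GD_2-D_1D_2$ by $V$, and take traces and expectations:
\[
\|G_2\|_X^2\le\bigl(e^{-N}\|h^\top h'\|_X+\|D_1\|_X+\|D_2\|_X\bigr)\|G_2\|_X+\|D_1\|_X\|D_2\|_X .
\]
Hence $\|G_2\|_X\le3(e^{-N}+\xi)\sqrt\mu\le e^{-N/2}\sqrt\mu$, as $N\ge8$.

Altogether $\|G_-\|_X\le4e^{-N/2}\sqrt\mu\le4e^{-2m}\sqrt\mu\le e^{-m}\sqrt\mu$. \qed

\end{document}
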